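# EXISTENCE AND NONEXISTENCE OF EFFICIENT SOLUTIONS FOR SYMMETRIC VECTOR QUASI-EQUILIBRIUM PROBLEMS BEYOND NATURAL QUASI-CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far natural quasi $C$-convexity can be weakened in the theorem of Han, Gong and Huang on efficient solutions of symmetric vector quasi-equilibrium problems. The problems considered have continuous single-valued payoffs and continuous convex constraints on compact convex sets. For each $n\ge2$, we construct a polyhedral cone $C\subseteq\mathbb R^{n+2}$ for which every quasi $C$-convex problem of dimension less than $n$ has an efficient solution, while a Lipschitz problem on two $n$-simplices has none. This shows that the dimension bound in a new Helly-type existence theorem is sharp. That theorem follows from a linearization principle: when dominance means strict improvement of one of a family of finite sets of linear criteria, all problems in which these criteria are quasi-convex are solvable if and only if all affine problems are. As applications, we determine the finite-dimensional norm cones for which quasi $C$-convexity suffices, and we obtain Pareto efficient solutions in cases where no strictly positive scalarization is quasi-convex.

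**Key words:** *symmetric vector quasi-equilibrium problem, efficient solution, quasi $C$-convexity, scalarization, counterexample*

**Mathematics Subject Classification:** *49J53, 90C29, 91A10*

## 1 Introduction

The symmetric vector quasi-equilibrium problem (in short, SVQEP) is a two-player game with vector losses and moving constraints. It was introduced by Fu [5]. Farajzadeh [4] proved that it has a weak solution when the losses are natural quasi $C$-convex, and Gong [8] treated strong solutions. Han, Gong and Huang [11, Theorem 4.7] obtained efficient solutions under natural quasi $C$-convexity. Their proof composes the losses with one strictly positive functional and solves the resulting quasi-convex scalar game.

A weaker and more familiar assumption is quasi $C$-convexity, that is, convexity of the lower level sets. For a finite-dimensional cone with nonempty interior, it says that the scalarizations by the extreme directions of the dual cone are quasi-convex [1]. In dimension at least two these functionals are not strictly positive, so the method of [11] does not apply. It is then natural to ask what remains of the existence theorem.

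The closest ideas come from voting theory. Greenberg [10], Schofield [17] and Strnad [19] showed that the existence of an undominated point for convex preferences is governed by the dimension of the set of alternatives and the Nakamura number [16], the least number of winning coalitions with no common member. There the preferences of the voters are unrelated, and the counterexamples have dominance cycles. Here the scalarizations satisfy linear relations and a cone order has no cycles, so those examples do not transfer. Grandmont [9] and Caplin and Nalebuff [3] used linear relations among preferences to find undominated points by maximizing the utility of a central voter. Such a maximization does not by itself give an equilibrium, because the central utility need not be quasi-concave.

In this paper, we prove three theorems for the single-valued problem.

- Theorem 3.2 concerns dominance cones defined by strict improvement of finite sets of linear criteria. For each bound on the dimension, all problems in which these criteria are quasi-convex are solvable exactly when all affine problems are.
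- Theorem 3.3 deduces a sufficient condition $(I_n)$ for efficient solutions in dimension at most $n$, for closed pointed convex cones in $\mathbb R^m$ with nonempty interior. It asks that certain cones of functionals intersect, which is weaker than asking that the coalitions generating them intersect. Condition $(I_{m-1})$ gives existence in all dimensions.
- Theorem 3.4 is the matching lower bound. For each $n\ge 2$, there is a polyhedral cone in $\mathbb R^{n+2}$ that satisfies $(I_{n-1})$ and for which existence under quasi $C$-convexity fails exactly from dimension $n$ on. Thus no test in a fixed dimension decides whether a cone allows this weakening of [11, Theorem 4.7].

Section 2 contains definitions and two known lemmas. The three theorems are proved in Section 3. Section 4 applies them to norm cones and to the Pareto order.

## 2 Preliminaries

Let $X,Y,Z$ be real normed spaces. A *problem* consists of the following data:

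- nonempty compact convex sets $E\subseteq X$ and $D\subseteq Y$;
- continuous set-valued mappings $S:E\times D\to2^E$ and $H:E\times D\to2^D$ with nonempty closed convex values;
- continuous mappings $f,g:E\times D\to Z$.

Its *dimension* is $\max\{\dim E,\dim D\}$, which may be infinite. For $\Omega\subseteq Z\setminus\{0\}$, an *$\Omega$-solution* is a point $(x_0,y_0)$ such that

$$
\begin{cases}
x_0\in S(x_0,y_0), & f(x,y_0)-f(x_0,y_0)\notin-\Omega,\quad\forall x\in S(x_0,y_0),\\
y_0\in H(x_0,y_0), & g(x_0,y)-g(x_0,y_0)\notin-\Omega,\quad\forall y\in H(x_0,y_0).
\end{cases}
$$

If $C$ is a closed convex pointed cone and $\Omega=C\setminus\{0\}$, we speak of an *efficient solution*. We call $C$ *proper* if it also has nonempty interior. We write $C^*$ for the dual cone, $\operatorname{extd}C^*$ for the set of nonzero vectors on its extreme rays, and $\Delta_n=\{x\in\mathbb R^{n+1}_+:x_0+\dots+x_n=1\}$.

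**Definition 2.1.** A mapping $\varphi:A\to Z$ on a convex set $A$ is said to be

(i) *natural quasi $C$-convex* if, whenever $x\in[x_1,x_2]\subseteq A$, there is $\lambda\in[0,1]$ with $\lambda\varphi(x_1)+(1-\lambda)\varphi(x_2)-\varphi(x)\in C$;

(ii) [14] *quasi $C$-convex* if $\{x\in A:z-\varphi(x)\in C\}$ is convex for every $z\in Z$.

A problem is *quasi $C$-convex* if all the mappings $f(\cdot,y)$ and $g(x,\cdot)$ are.

Property (i) implies (ii). It also implies that $\ell\circ\varphi$ is quasi-convex for every $\ell\in C^*$.

**Definition 2.2.** Let $Q\subseteq Z^*$.

(i) A problem is a *$Q$-problem* if $\ell\circ f(\cdot,y)$ and $\ell\circ g(x,\cdot)$ are quasi-convex for all $\ell\in Q$, $x\in E$ and $y\in D$.

(ii) A set $\Omega\subseteq Z$ is *$Q$-ordinal* if it is a union of sets
$$\Omega_O=\{z\in Z:\ell(z)>0,\ \forall\ell\in O\},$$
where each $O$ is a nonempty finite subset of $Q$.

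A $Q$-ordinal set is open, omits $0$, and is invariant under positive scaling. It need not be convex.

**Lemma 2.3** ([1]). *Let $C\subseteq\mathbb R^m$ be a proper cone. A mapping $\varphi$ is quasi $C$-convex if and only if $\ell\circ\varphi$ is quasi-convex for every $\ell\in\operatorname{extd}C^*$.*

The next lemma is a standard form of the equilibrium theorems in [6, 18, 20]. We include the proof for our setting.

**Lemma 2.4.** *Let $P:E\times D\to2^E$ and $R:E\times D\to2^D$ have open graphs. Assume that $x\notin\operatorname{conv}P(x,y)$ and $y\notin\operatorname{conv}R(x,y)$ for all $(x,y)$. Then there is $p\in E\times D$ such that $p\in S(p)\times H(p)$, $S(p)\cap P(p)=\emptyset$ and $H(p)\cap R(p)=\emptyset$.*

*Proof.* Let $U=\{p:S(p)\cap P(p)\ne\emptyset\}$. For $p\in U$, Michael's selection theorem [15], applied in the completion of $X$, gives a continuous selection $s_p$ of $S$ with $s_p(p)\in P(p)$. Then $s_p(q)\in P(q)$ for $q$ near $p$. Hence $U$ is open, and a locally finite partition of unity gives a continuous $s:U\to E$ with $s(q)\in S(q)\cap\operatorname{conv}P(q)$.

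Put $A(q)=\{s(q)\}$ on $U$ and $A(q)=S(q)$ elsewhere. This mapping is upper semicontinuous with nonempty compact convex values. Define $B$ in the same way from $H$ and $R$. By the Kakutani–Fan–Glicksberg theorem, $A\times B$ has a fixed point $p=(x,y)$. Since $x\notin\operatorname{conv}P(p)$, we have $p\notin U$. The same argument applies to $R$. □

## 3 Existence and Nonexistence Theorems

A sum of quasi-convex functions need not be quasi-convex. The following lemma shows that a sum with several representations can nevertheless be used as if it were.

**Lemma 3.1.** *Let $T\subseteq X$ be a simplex with vertices $v_0,\dots,v_k$, let $u\in\operatorname{ri}T$, and let $\Omega$ be $Q$-ordinal. Assume that*

(i) *$\varphi:T\to Z$ is continuous and $\ell\circ\varphi$ is quasi-convex for every $\ell\in Q$;*

(ii) *$\varphi(u)-\varphi(v_i)\in\Omega$ for $i=0,\dots,k$.*

*Then there are $w_0,\dots,w_k\in\Omega$ with $w_0+\dots+w_k=0$.*

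*Proof.* Since $0\notin\Omega$, we have $k\ge1$. We may assume that $\varphi(u)=0$. Choose finite sets $O_i\subseteq Q$ with $-\varphi(v_i)\in\Omega_{O_i}\subseteq\Omega$. Suppose that no choice of $w_i\in\Omega_{O_i}$ has sum zero.

By Gordan's theorem, there are $\mu_{i\ell}\ge0$, not all zero, such that
$$\sum_i\sum_{\ell\in O_i}\mu_{i\ell}\,\ell(w_i)=0\quad\text{whenever}\quad\sum_iw_i=0.$$
Consequently the functional
$$\ell^*=\sum_{\ell\in O_i}\mu_{i\ell}\,\ell \tag{3.1}$$
does not depend on $i$. If $\mu_{i\ell}>0$, then $\ell^*(\varphi(v_i))<0$, so $\ell^*\ne0$. After deleting the terms with zero coefficient, we may therefore assume that all $\mu_{i\ell}$ are positive and all $O_i$ are nonempty. Put $O=\bigcup_iO_i$ and
$$N=\{p\in\operatorname{ri}T:\ell(\varphi(p))=0,\ \forall\ell\in O\}.$$
This set contains $u$ and is closed in $\operatorname{ri}T$. We claim that it is open in $\operatorname{ri}T$.

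Fix $p\in N$, and choose $\delta>0$ with $\ell(\varphi(v_i))<-\delta$ for all $i$ and $\ell\in O_i$. Balls below are taken in the affine hull of $T$ or in its direction space. Put $a_i=s(v_i-p)$, with $s<1$ close to $1$. For small $r>0$, the balls $B(p,r)$ and $B(p+a_i,2r)$ lie in $T$, and for $\ell\in O_i$,
$$\ell\circ\varphi>-\delta\ \text{ on }B(p,r),\qquad \ell\circ\varphi<-\delta\ \text{ on }B(p+a_i,2r).$$
Quasi-convexity gives
$$\ell(\varphi(q+ta))\le\ell(\varphi(q)),\qquad q\in B(p,r),\ a\in B(a_i,r),\ t\in[0,1],\ \ell\in O_i. \tag{3.2}$$
By (3.1), the same inequality holds for $\ell^*$, for every $i$.

Since $p\in\operatorname{ri}T$, the vectors $a_i$ positively span the direction space. Thus there is $c>0$ such that each vector $b$ in that space equals $\sum_it_ia_i$ with $0\le t_i\le c\|b\|$. If $B'$ is a sufficiently small ball about $p$, any point of $B'$ can therefore be joined to any other by a polygonal path in $B(p,r)$ with steps $t_ia_i$, $t_i\in[0,1]$. The function $\ell^*\circ\varphi$ does not increase along these steps, so it is constant on $B'$.

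As the coefficients in (3.1) are positive, equality must hold in (3.2) whenever $q,q+ta\in B'$. The ball $B(a_i,r)$ contains a basis of the direction space. Hence $\ell\circ\varphi$ is constant near $p$ for every $\ell\in O_i$, which proves the claim.

By connectedness, $N=\operatorname{ri}T$. Continuity now gives $\ell(\varphi(v_0))=0$ for $\ell\in O_0$, a contradiction. □

**Theorem 3.2.** *Let $Q\subseteq Z^*$, let $\Omega$ be $Q$-ordinal, and let $n\in\{1,2,\dots,\infty\}$. The following statements are equivalent:*

(i) *Every $Q$-problem of dimension at most $n$ has an $\Omega$-solution.*

(ii) *Every problem of dimension at most $n$ with affine $f$ and $g$ has an $\Omega$-solution.*

(iii) *There are no $w_0,\dots,w_k\in\Omega$, with $k$ finite and $k\le n$, whose sum is zero.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails for $w_0,\dots,w_k$; then $k\ge1$. Let $E=\Delta_k$, let $D$ be a point, and put $S\equiv E$, $f(x)=\sum_ix_iw_i$ and $g=0$. Given $x\in E$, choose $j$ with $x_j>0$. Let $v_j=0$ and $v_i=x_i+x_j/k$ for $i\ne j$. Then $v\in E$ and
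$$f(v)-f(x)=-\frac{k+1}{k}\,x_jw_j\in-\Omega.$$
Hence (ii) fails.

Finally, assume (iii) and consider a $Q$-problem of dimension at most $n$. Put
$$P(x,y)=\{v\in E:f(x,y)-f(v,y)\in\Omega\},$$
and define $R$ similarly from $g$. Both mappings have open graphs. If $x\in\operatorname{conv}P(x,y)$, then by Carathéodory's theorem $x$ lies in the relative interior of a simplex of finite dimension $k\le n$ with vertices in $P(x,y)$. Lemma 3.1 then contradicts (iii). The same holds for $R$, and Lemma 2.4 gives an $\Omega$-solution. □

Taking $Q=\{z^*\}$ and $\Omega=\{z:z^*(z)>0\}$ with $z^*$ strictly positive recovers [11, Theorem 4.7].

To obtain efficient solutions from other functionals, let $Q\subseteq C^*$. For $c\in C\setminus\{0\}$, let $K(c)$ be the convex cone generated by $\{\ell\in Q:\ell(c)>0\}$. Consider the condition
$$K(c_0)\cap\dots\cap K(c_n)\ne\{0\},\qquad\forall c_0,\dots,c_n\in C\setminus\{0\}. \tag{$I_n$}$$

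**Theorem 3.3.** *Let $C\subseteq\mathbb R^m$ be a proper cone, $m\ge2$, and let $Q\subseteq C^*$.*

(i) *If $(I_n)$ holds, then every $Q$-problem of dimension at most $n$ has an efficient solution.*

(ii) *If $(I_{m-1})$ holds, then every $Q$-problem, of any dimension, has an efficient solution.*

*For $Q=\operatorname{extd}C^*$, these conclusions apply to all quasi $C$-convex problems of the stated dimensions.*

*Proof.* (i) For each tuple $(c_0,\dots,c_n)$ of unit vectors of $C$, choose a nonzero functional in $\bigcap_iK(c_i)$. Its $n+1$ representations involve finitely many members of $Q$, and they remain valid for all nearby tuples. By compactness, $(I_n)$ holds with $Q$ replaced by a finite subset. So we may assume that $Q$ is finite.

Let $O(c)=\{\ell\in Q:\ell(c)>0\}$, which is nonempty by $(I_n)$, and put
$$\Omega=\bigcup_{c\in C\setminus\{0\}}\Omega_{O(c)}.$$
This set is $Q$-ordinal and contains $C\setminus\{0\}$. If $w_i\in\Omega_{O(c_i)}$ for $0\le i\le k\le n$, then a nonzero member of $\bigcap_iK(c_i)$ is positive at every $w_i$. Thus $\sum_iw_i\ne0$, and Theorem 3.2 applies.

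(ii) Make the same construction with $n=m-1$, and fix $e\in\operatorname{int}C$. The sections $\{\ell\in K(c):\ell(e)=1\}$ form a finite family of convex sets in an affine space of dimension $m-1$, any $m$ of which meet. By Helly's theorem they have a common point. This functional is positive on $\Omega$, so Theorem 3.2 applies with $n=\infty$.

The last assertion follows from Lemma 2.3. □

When the common functional in $(I_n)$ can be chosen in $Q$ itself, part (i) is the Nakamura number argument of [10, 17, 19]. Lemma 3.1 is what permits combinations of members of $Q$.

The affine counterexample in Theorem 3.2 says nothing about efficient solutions, since affine problems always have them by [11, Theorem 4.7]. The lower bound needs a different construction.

**Theorem 3.4.** *For every $n\ge2$, there is a proper polyhedral cone $C\subseteq\mathbb R^{n+2}$ with the following properties:*

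(i) *For any $n$ nonzero elements of $C$, some $\ell\in\operatorname{extd}C^*$ is positive at all of them. Hence every quasi $C$-convex problem of dimension less than $n$ has an efficient solution.*

(ii) *There is a quasi $C$-convex problem without an efficient solution in which $E=D=\Delta_n$, $S\equiv E$, $H\equiv D$, the mappings $f,g$ are Lipschitz, and each $g(x,\cdot)$ is $C$-convex.*

*Proof.* We divide the extreme directions of $C^*$ into $n+1$ groups. Starting from a concave mapping, we truncate the scalarizations in each group from below. The depths of truncation are ordered so that two truncations never act at the same point.

*Step 1: the cone.* Let $e_0,\dots,e_n,e_*$ be the standard basis of $\mathbb R^{n+2}$, with dual basis $\xi_0,\dots,\xi_n,\eta$. Put
$$e=\sum_{k=0}^ne_k,\qquad \Sigma=\sum_{k=0}^n\xi_k,\qquad\theta=\xi_n-\xi_{n-1},\qquad d_k=e-(n+1)e_k.$$
Then $\sum_kd_k=0$ and $\Sigma(d_k)=\eta(d_k)=0$. Put also
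$$q=(n+1)e,\qquad p_k=d_k+q\quad(k=n-1,n),\qquad r=p_{n-1}+p_n+2q,$$
$$\kappa=\frac1{8n+12},\qquad M=\frac{3(n+1)}{\kappa}.$$
Note that $0<\kappa\,\xi_i(r)\le\frac12$ for every $i$. Define
$$b_k=d_k-\kappa r\quad(k\le n-2),\qquad b_k=d_k\quad(k\ge n-1),\qquad\beta_k=-\xi_k(b_k).$$
We have
$$\xi_i(b_k)\ge\tfrac12\quad(i\ne k),\qquad n\le\beta_k\le n+\tfrac12. \tag{3.3}$$

For $k\le n-2$, the numbers $\Sigma(b_k)<0$ and $(\xi_{n-1}+\xi_n)(b_k)>0$ do not depend on $k$. So there is $\gamma>0$ such that $\Sigma'=\Sigma+\gamma(\xi_{n-1}+\xi_n)$ vanishes at $b_0,\dots,b_{n-2}$. Choose distinct numbers $t_0,\dots,t_{n-2}\in[0,1/(1+\gamma))$ and put $\mu_j=\eta-t_j\Sigma'$. For $\varepsilon>0$, let
$$\Phi_j=\Big\{\xi_j+\varepsilon\Big(\cos\frac{2\pi s}{2n+1}\,\mu_j+\sin\frac{2\pi s}{2n+1}\,\theta\Big):s=0,\dots,2n\Big\},\qquad j\le n-2,$$
$$\Phi_{n-1}=\{\xi_{n-1},\ \xi_{n-1}+\varepsilon(\Sigma+\eta)\},\qquad\Phi_n=\{\xi_n,\ \xi_n+\varepsilon(\Sigma-\eta)\}.$$
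In all cases $\xi_j\in\operatorname{conv}\Phi_j$. For $\ell\in\operatorname{conv}\Phi_j$,
$$
\begin{cases}
\ell(b_k)=\xi_j(b_k)\ \text{ for all }k\le n-2,&\text{if }j\le n-2,\\
\ell(d_k)=\xi_j(d_k)\ \text{ for all }k,&\text{if }j\ge n-1.
\end{cases} \tag{3.4}
$$

Let $a_j=\frac14(e-e_j)+h_je_*$, where $h_j$ is determined by $\mu_j(a_j)=0$ for $j\le n-2$, by $(\Sigma+\eta)(a_{n-1})=0$, and by $(\Sigma-\eta)(a_n)=0$. Then every member of $\Phi_j$ vanishes at $a_j$. None of the vectors defined so far depends on $\varepsilon$. By (3.3), we can fix $\varepsilon$ so small that, for all $j$ and $\ell\in\operatorname{conv}\Phi_j$,
$$\ell(e),\ \ell(p_{n-1}),\ \ell(p_n)>0,\qquad|\ell(r)-\xi_j(r)|\le1,\qquad0<\ell(a_k)<\ell(b_k)\quad(k\ne j). \tag{3.5}$$
Put $w_k=(a_k-b_k)/\beta_k$. By (3.4) and (3.5),
$$\ell(w_j)=1,\qquad\ell(w_k)<0\quad(k\ne j),\qquad\forall\ell\in\operatorname{conv}\Phi_j. \tag{3.6}$$

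Now let $Q=\bigcup_j\Phi_j$ and
$$C=\{z:\ell(z)\ge0,\ \forall\ell\in Q\}.$$
Then $e\in\operatorname{int}C$, and each $\xi_j$ is nonnegative on $C$. If $z\in C$ and $\Sigma(z)=0$, then all $\xi_j(z)$ vanish and $\pm\eta(z)\ge0$, so $z=0$. Thus $\Sigma$ is positive on $C\setminus\{0\}$, and $C$ is proper.

The vector $a_j\in C\setminus\{0\}$ exposes the face $\operatorname{cone}\Phi_j$ of $C^*=\operatorname{cone}Q$. This face is a cone over a regular polygon or a segment with vertex set $\Phi_j$. Hence $\operatorname{extd}C^*$ consists exactly of the positive multiples of members of $Q$.

*Step 2: proof of* (i). Suppose that $c_1,\dots,c_n\in C\setminus\{0\}$ and that every $\ell\in Q$ vanishes at one of them. Fix $j\le n-2$. Since $\Phi_j$ has $2n+1$ members, three of them vanish at the same $c_i$. These three span the same space as $\xi_j,\mu_j,\theta$. Therefore
$$\eta(c_i)=t_j\Sigma'(c_i).$$
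Since $0<\Sigma'(c_i)\le(1+\gamma)\Sigma(c_i)$, different values of $j$ require different indices $i$, and $0\le\eta(c_i)<\Sigma(c_i)$ for these $n-1$ indices. Both
$$\xi_{n-1}+\varepsilon(\Sigma+\eta)\qquad\text{and}\qquad\xi_n+\varepsilon(\Sigma-\eta)$$
are thus positive at these $n-1$ vectors, and both must vanish at the remaining one. This is impossible, because their sum is at least $2\varepsilon\Sigma$ on $C$. In particular $(I_{n-1})$ holds, and Theorem 3.3 gives (i).

*Step 3: the losses.* For $x,y\in\Delta_n$, put
$$u_k=x_ky_k,\qquad U=\sum_{k=0}^nu_k,\qquad W=\sum_{k=0}^{n-2}u_k,$$
$$\sigma=y_{n-1}+y_n,\qquad\rho=2\sigma-\kappa W,\qquad\lambda_j=M\sum_{k>j}y_k.$$
Define
$$\Lambda=\sum_{k=0}^{n-2}u_kd_k+\sum_{k=n-1}^n\big[\min\{u_k,\rho\}\,p_k+\min\{-u_k,\rho\}\,q\big],$$
$$\phi_j=\max\{0,-\lambda_j-\xi_j(\Lambda)\},\qquad\Gamma=\Lambda+\sum_{j=0}^n\phi_jw_j.$$
The losses are
$$f(x,y)=-\Gamma(x,y),\qquad g(x,y)=\big(\max_ku_k-\min_ku_k\big)\,e.$$
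Both are Lipschitz, and $g(x,\cdot)$ is $C$-convex.

For fixed $y$ and $\ell\in\operatorname{conv}Q$, the function $\ell\circ\Lambda$ is concave in $x$ by (3.5). Hence each $\phi_j$ is convex in $x$. Since $0\le u_k\le\sigma$ for $k\ge n-1$, we have
$$\Lambda=\sum_{k=0}^nu_kd_k\quad\text{if }\rho\ge\sigma,\qquad\qquad\Lambda=\sum_{k=0}^{n-2}u_kb_k+2\sigma r\quad\text{if }\rho\le-\sigma. \tag{3.7}$$
For the same reason, $\min\{\pm u_k,\rho\}\ge\pm u_k-\kappa W$ for $k\ge n-1$. So at every point,
$$\Lambda-\sum_{k=0}^nu_kb_k\in C. \tag{3.8}$$

*Step 4: quasi-convexity.* Fix $y$, an index $j$, and $\ell\in\operatorname{conv}\Phi_j$. We show that $\ell\circ\Gamma(\cdot,y)$ is quasi-concave. By Lemma 2.3, this will prove that $f(\cdot,y)$ is quasi $C$-convex.

Let $R_i=\{x\in\Delta_n:\phi_i>0\}$. By (3.3) and (3.8), $\xi_i(\Lambda)\ge U/2-(n+1)u_i$. Therefore
$$(n+1)u_i>\lambda_i+U/2\qquad\text{on }R_i. \tag{3.9}$$
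The sets $R_i$ are pairwise disjoint. Indeed, if $i<k$ and $x\in R_i\cap R_k$, then (3.9) gives
$$2(n+1)^2u_k>(n+1)u_i>My_k\ge Mu_k,$$
whereas $M>2(n+1)^2$.

Next we claim that $\ell\circ\Gamma$ equals a constant $\tau\le0$ on $R_j$. On this set, $\ell(\Gamma)=\ell(\Lambda)+\phi_j$ by disjointness and (3.6). There are two cases.

- If $j\ge n-1$, then (3.9) gives $W\le U<2(n+1)\sigma$, so $\rho\ge\sigma$. By (3.4) and (3.7), $\ell(\Lambda)=\xi_j(\Lambda)$. Thus $\tau=-\lambda_j$.
- If $j\le n-2$, then (3.9) gives $W\ge u_j>M\sigma/(n+1)=3\sigma/\kappa$, so $\rho\le-\sigma$. By (3.4) and (3.7), $\ell(\Lambda)=\xi_j(\Lambda)+2\sigma(\ell-\xi_j)(r)$. Thus $\tau=2\sigma(\ell-\xi_j)(r)-\lambda_j\le2\sigma-M\sigma\le0$.

Let $v^0,\dots,v^n$ be the vertices of $\Delta_n$. At $x=v^k$, (3.8) reads $\Lambda-y_kb_k\in C$. Hence $\phi_i=0$ for $i\ne k$, and $\phi_k\le\beta_ky_k$. For $k\ne j$, (3.6) now gives
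$$\ell(\Gamma(v^k,y))\ge y_k\ell(b_k)+\beta_ky_k\ell(w_k)=y_k\ell(a_k)\ge0. \tag{3.10}$$

The function
$$\psi=\ell\circ\Lambda+\sum_{i\ne j}\ell(w_i)\phi_i$$
is concave in $x$, and $\ell\circ\Gamma=\psi+\phi_j$. If $R_j=\emptyset$, we are done. Otherwise the convex function $\phi_j$ is positive at some vertex, which must be $v^j$. By (3.10) and concavity, $\psi\ge0\ge\tau$ on the facet opposite to $v^j$.

Any $x\notin R_j$ lies on a segment $[v^j,x']$ with $x'$ in that facet. Let $x''$ be the first point of $[v^j,x]$ outside $R_j$. By continuity, $\psi(x'')=\tau$. Since $x\in[x'',x']$, concavity gives $\psi(x)\ge\tau$. On $R_j$, on the other hand, $\psi=\tau-\phi_j<\tau$. Consequently
$$\ell\circ\Gamma=\max\{\psi,\tau\}.$$
Each upper level set of this function is either $\Delta_n$ or an upper level set of $\psi$. So it is quasi-concave.

*Step 5: there is no efficient solution.* For every $x$, the mapping $g(x,\cdot)$ takes the value $0$. Indeed, take $y=v^k$ if some $x_k$ is zero, and take $y_k$ proportional to $1/x_k$ otherwise. At an efficient solution $(x,y)$, all $u_k$ must therefore have a common value $\bar u$.

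Since $\bar u\le\sigma$, we have $\kappa W=\kappa(n-1)\bar u\le\sigma$, so $\rho\ge\sigma$. By (3.7), $\Lambda(x,y)=\bar u\sum_kd_k=0$. Hence $\Gamma(x,y)=0$.

Let $j$ be the largest index with $y_j>0$, so that $\lambda_j=0$. Consider the point $(v^j,y)$. If $j\ge n-1$, then $W=0$ there; if $j\le n-2$, then $\sigma=0$. In either case (3.7) gives $\Lambda(v^j,y)=y_jb_j$. Thus $\phi_j=\beta_jy_j$, the other $\phi_i$ vanish, and $\Gamma(v^j,y)=y_ja_j$. It follows that
$$f(v^j,y)-f(x,y)=-y_ja_j\in-C\setminus\{0\},$$
which contradicts efficiency. □

**Remark 3.5.** By Theorem 3.3(ii), no proper cone in $\mathbb R^m$ with $m\le n$ has both properties of Theorem 3.4. So the dimension $n+2$ is within one of the least possible. We do not know whether $n+1$ can be attained.

**Remark 3.6.** Property (i) implies that no $n$ nonzero elements of $C$ have infimum $0$. To see this, let $\ell\in Q$ be positive at all of them, and take $c$ in the relative interior of the facet $C\cap\ker\ell$. For small $\delta>0$ and large $t$, the vector $\delta e-tc$ is a common lower bound that is not in $-C$. In particular, for $n=2$ we obtain an antilattice order on $\mathbb R^4$, in the sense of Kadison [13], for which quasi $C$-convexity does not guarantee an efficient solution.

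## 4 Applications

We now consider two classes of cones for which the preceding results take an explicit form.

### 4.1 Norm cones

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual unit ball $B_*$, and let
$$C=\{(t,w)\in\mathbb R\times\mathbb R^d:t\ge\|w\|\}.$$
The extreme directions of $C^*$ are the positive multiples of $(1,\zeta)$ with $\zeta\in\operatorname{ext}B_*$. A vector $w$ with $|\zeta(w)|=1$ for all $\zeta\in\operatorname{ext}B_*$ is called a *spear vector* (see [12]). In contrast with Theorem 3.4, one-dimensional problems decide the question for these cones.

**Theorem 4.1.** *For a norm cone $C$ as above, the following statements are equivalent:*

(i) *Every quasi $C$-convex problem has an efficient solution.*

(ii) *Every quasi $C$-convex problem of dimension one has an efficient solution.*

(iii) *The norm has no spear vector.*

*Proof.* Clearly (i) implies (ii).

Suppose that $w$ is a spear vector, and put $c_\pm=(1,\pm w)\in C\setminus\{0\}$. Every extreme direction of $C^*$ vanishes at one of $c_+,c_-$. On $E=D=[0,1]$, with $S\equiv E$ and $H\equiv D$, let
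$$f(x,y)=-\max\{x-y,0\}\,c_+-\max\{y-x,0\}\,c_-,\qquad g(x,y)=(|x-y|,0).$$
Each extreme scalarization of $f$ is monotone in $x$, so the problem is quasi $C$-convex. An efficient solution must satisfy $x=y$. But then $f(v,y)-f(x,y)\in-C\setminus\{0\}$ for every $v\ne x$. Hence (ii) implies (iii).

Assume (iii), and let $c=(t,w)\in C\setminus\{0\}$. Since $w/t$ is not a spear vector, some $\zeta\in\operatorname{ext}B_*$ satisfies $|\zeta(w)|<t$. Both $(1,\zeta)$ and $(1,-\zeta)$ are then positive at $c$, so $(1,0)\in K(c)$. This holds for every $c$, and Theorem 3.3(ii) gives (i). □

### 4.2 The Pareto order

Let $C=\mathbb R^m_+$, with coordinate functionals $\chi_1,\dots,\chi_m$. For $m\ge 3$, none of the weights in the next theorem is strictly positive.

**Theorem 4.2.** *Let $m\ge3$.*

(i) *If $Q=\{\chi_j+(m-1)\chi_k:j\ne k\}$, then every $Q$-problem, of any dimension, has an efficient solution.*

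(ii) *If $Q=\{\sum_{k\ne j}\chi_k:1\le j\le m\}$, then every $Q$-problem of dimension at most $m-2$ has an efficient solution, but some $Q$-problem of dimension $m-1$ has none.*

*Proof.* (i) Let $c\in C\setminus\{0\}$ and choose $j$ with $\chi_j(c)>0$. The functionals $\chi_j+(m-1)\chi_k$, $k\ne j$, are positive at $c$, and their sum is $(m-1)(\chi_1+\dots+\chi_m)$. So all the cones $K(c)$ share a nonzero element, and Theorem 3.3(ii) applies. These weights are suggested by Geoffrion's trade-off bound $m-1$ [7].

(ii) Given $m-1$ nonzero elements of $C$, choose a positive coordinate of each. Some index $j$ is not chosen, and $\sum_{k\ne j}\chi_k$ is positive at all of them. Thus $(I_{m-2})$ holds, and Theorem 3.3(i) applies.

For the counterexample, use the proof of Theorem 3.4 with $n=m-1$, and number the coordinates of $\mathbb R^m$ from $0$ to $n$. Define $A:\mathbb R^{n+2}\to\mathbb R^m$ by $\chi_k\circ A=\Sigma/n-\xi_k$. Then
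$$\sum_{k\ne j}\chi_k\circ A=\xi_j\in\operatorname{conv}\Phi_j.$$
By Step 4, $A\circ f$ and $A\circ g$ define a $Q$-problem. Moreover, $A(e)$ has positive coordinates and $4A(a_j)$ is the $j$th unit vector. So Step 5 shows that there is no efficient solution. □

Part (ii) shows that $(I_{m-1})$ cannot be replaced by $(I_{m-2})$ in Theorem 3.3(ii). Finally, we show that Theorems 4.1 and 4.2(i) cover losses to which scalarization by a strictly positive functional, as in [11], does not apply.

**Example 4.3.** Let $\varphi:[0,6]\to\mathbb R^3$ be continuous and piecewise affine, with the following slopes on consecutive unit intervals:
$$(1,-2,1),\quad(0,-1,0),\quad(4,-2,1),\quad(1,-2,0),\quad(1,0,0),\quad(2,-1,0).$$
A scalarization of $\varphi$ is quasi-convex exactly when no positive slope precedes a negative one. The weights $(1,0,2)$ and $(2,0,1)$ give nonnegative slopes. The weights $(0,1,2)$ and $(0,2,1)$ give nonpositive slopes. The weights $(2,1,0)$ and $(1,2,0)$ give, respectively,
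$$0,-1,6,0,2,3\qquad\text{and}\qquad-3,-2,0,-3,1,0.$$
Thus all six scalarizations in Theorem 4.2(i) are quasi-convex.

Now let $(\alpha_1,\alpha_2,\alpha_3)$ be any strictly positive weight. A positive slope is followed by a negative one:

- on the first two intervals, if $\alpha_1\ge2\alpha_2$;
- on the middle two, if $\alpha_2/2\le\alpha_1<2\alpha_2$;
- on the last two, if $\alpha_1<\alpha_2/2$.

So no strictly positive scalarization of $\varphi$ is quasi-convex.

The six weights are the vertices of a regular hexagon. They generate the dual of a cone $C'\supseteq\mathbb R^3_+$ that is linearly isomorphic to a norm cone without spear vectors. The mapping $\varphi$ is quasi $C'$-convex but not natural quasi $C'$-convex.

## References

[1] J. Benoist, J.M. Borwein and N. Popovici, A characterization of quasiconvex vector-valued functions, *Proc. Amer. Math. Soc.* 131 (2003) 1109–1113.

[2] K.C. Border, *Fixed Point Theorems with Applications to Economics and Game Theory,* Cambridge University Press, Cambridge, 1985.

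[3] A. Caplin and B. Nalebuff, Aggregation and social choice: a mean voter theorem, *Econometrica* 59 (1991) 1–23.

[4] A.P. Farajzadeh, On the symmetric vector quasi-equilibrium problems, *J. Math. Anal. Appl.* 322 (2006) 1099–1110.

[5] J.Y. Fu, Symmetric vector quasi-equilibrium problems, *J. Math. Anal. Appl.* 285 (2003) 708–713.

[6] D. Gale and A. Mas-Colell, An equilibrium existence theorem for a general model without ordered preferences, *J. Math. Econom.* 2 (1975) 9–15.

[7] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* 22 (1968) 618–630.

[8] X.H. Gong, Symmetric strong vector quasi-equilibrium problems, *Math. Meth. Oper. Res.* 65 (2007) 305–314.

[9] J.-M. Grandmont, Intermediate preferences and the majority rule, *Econometrica* 46 (1978) 317–330.

[10] J. Greenberg, Consistent majority rules over compact sets of alternatives, *Econometrica* 47 (1979) 627–636.

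[11] Y. Han, X.H. Gong and N.J. Huang, Existence of solutions for symmetric vector set-valued quasi-equilibrium problems with applications, *Pacific J. Optim.* 14 (2018) 31–49.

[12] V. Kadets, M. Martín, J. Merí and A. Pérez, *Spear Operators Between Banach Spaces,* Lecture Notes in Mathematics, Vol. 2205, Springer, Cham, 2018.

[13] R.V. Kadison, Order properties of bounded self-adjoint operators, *Proc. Amer. Math. Soc.* 2 (1951) 505–510.

[14] D.T. Luc, *Theory of Vector Optimization,* Springer, Berlin, 1989.

[15] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956) 361–382.

[16] K. Nakamura, The vetoers in a simple game with ordinal preferences, *Internat. J. Game Theory* 8 (1979) 55–61.

[17] N. Schofield, Social equilibrium and cycles on compact sets, *J. Econom. Theory* 33 (1984) 59–71.

[18] W. Shafer and H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, *J. Math. Econom.* 2 (1975) 345–348.

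[19] J. Strnad, The structure of continuous-valued neutral monotonic social functions, *Soc. Choice Welf.* 2 (1985) 181–195.

[20] N.C. Yannelis and N.D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, *J. Math. Econom.* 12 (1983) 233–245.
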